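# MAXIMIN INFERENCE-TIME ALIGNMENT WITH UNKNOWN REWARD ERRORS AND FEW AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In maximin inference-time alignment, $k$ groups with imperfect reward models share $B$ samples from one base model. The pessimistic algorithm for this problem needs a bound on every reward model's error, and removing that requirement was left open. We remove it using a few *audits*, which are exact queries to the true reward of a sampled response. We assume one prompt per group and rewards in $[0,1]$.

As $B\to\infty$, $\Theta(k+\log(1/\delta))$ audits in total are necessary and sufficient for regret at most $\delta$ plus any fixed multiple $\rho>1$ of the usual reward-error floor. The count tends to one audit per group when $\rho\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(k)$. The same guarantee for the average group takes $\Theta(k\log(1/\delta))$ audits.

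Our algorithm has no tuning parameters and never estimates the errors. It searches for one reward level common to all groups. For $2k\le\Lambda\le B/2$ audits and coverage bounds of at least 2, its expected worst-group shortfall is minimax optimal for every profile of coverage and error bounds, up to a constant factor and an additive $e^{-\Omega(\Lambda)}$.

## 1 INTRODUCTION

Inference-Time Alignment (ITA) draws several responses from a frozen model and lets a reward model choose among them. Choosing too aggressively exploits the reward model's mistakes (Gao et al., 2023). Pessimistic selection limits the resulting regret to order $\sqrt C\,\varepsilon$, where $\varepsilon$ is the reward error and $C$ is the coverage coefficient of the target policy (Huang et al., 2025). The right amount of pessimism depends on $\varepsilon$.

With several groups, this dependence multiplies. Anonymous (2027) study $k$ groups that share a sampling budget, with the aim of serving the worst-off group well. They show that greedy allocation on proxy rewards can fail at arbitrarily large budgets. Their Batched Greedy Pessimistic (BGP) algorithm reaches a constant multiple of the floor $\max_i\sqrt{C_i}\,\varepsilon_i$, provided it is given accurate bounds on all $k$ errors. Their experiments estimate these bounds with a stronger judge, and their conclusion asks how to handle the errors online.

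Estimating the errors is expensive. A proxy may be wrong only on a hidden set of probability $\varepsilon^2$, so distinguishing error $\varepsilon$ from error zero can take order $1/\varepsilon^2$ true labels per group. We therefore ask: *How much access to the true reward is needed to protect the worst-off group when nothing is known about the quality of the reward models?*

### 1.1 Our Contributions

We allow $\Lambda$ audits, each revealing the exact true reward of one sampled response.

1. **An algorithm without error bounds.** Greedy-Audit (Algorithm 1) takes only $k$, $B$ and $\Lambda$ as parameters. With $O(k+\log B)$ audits and $B\ge2\Lambda$, its regret is $O(\max_i\sqrt{C_i}\,\varepsilon_i+\sqrt{\sum_iC_i/B})$ (Theorem 1). The bound holds for the expected shortfall of the worst *realized* response.
2. **The trade-off between samples, audits and errors.** For coverage bounds of at least 2, we prove a shortfall lower bound for every profile of groups (Theorem 2). It matches Theorem 1 when $2k\le\Lambda\le B/2$, up to a constant factor and $e^{-\Lambda/256}$. Overestimation and underestimation have different audit costs.
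3. **The price of unknown errors.** As $B\to\infty$, reaching $\rho$ times the floor plus $\delta$ takes $\Theta(k+\log(1/\delta))$ audits for each fixed $\rho>1$ (Theorem 3). For average welfare it takes $\Theta(k\log(1/\delta))$ when $\delta$ is small (Theorem 4).
4. **Uncalibrated reward models.** With $\Lambda\ge1000k$, a variant also tolerates an arbitrary unknown additive offset in each proxy (Theorem 5).

### 1.2 Related Work

**ITA and reward hacking.** Huang et al. (2025) establish the floor $\sqrt C\varepsilon$ and attain it by $\chi^2$-regularized rejection sampling. Our screening rule is a variant of their sampler, with squared instead of linear acceptance weights. Khalaf et al. (2025) tune the selection strength using true-reward data. Sriraman & Block (2026) and Hsu et al. (2026) further study selection for a single group. Our model and our rule of serving the currently worst group come from Anonymous (2027).

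**Allocation and costly verification.** Damani et al. (2025) and Zuo & Zhu (2026) allocate samples across prompts to improve aggregate performance. The closest work with two evaluators is Dughmi et al. (2026). They obtain a constant-competitive generate-and-verify policy for one prompt and a binary verifier, assuming that success probability is nondecreasing in the proxy score. We allow reward hacking to violate that monotonicity. Our rewards are real-valued, the attainable level is unknown, and groups share the audits.

**Search with unreliable answers.** Reweighting candidates after possibly false answers is classical (Horstein, 1963; Rivest et al., 1980), and Paes Leme et al. (2022) use continuous densities for this purpose. Gao et al. (1993) study finding the extremum of many numbers from noiseless threshold queries. Our contribution is a reduction of alignment with $k$ unknown errors to a single such search.

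## 2 PRELIMINARIES

**Problem setup.** Group $i\in[k]$ has one prompt, a base distribution $\pi_{i,\rm ref}$ over responses, a true reward $r_i^\star$ and a proxy $\hat r_i$. Both rewards take values in $[0,1]$, except that Section 5 allows real-valued proxies.

An algorithm adaptively makes at most $B$ draws in total. Each draw gives an independent response from a chosen group's base distribution, together with its proxy score. The algorithm may audit at most $\Lambda$ drawn responses. It returns one drawn response $\hat y_i$ for each group, audited or not.

**Reward model error and coverage.** Write $z_+=\max\{z,0\}$ and let $\|\cdot\|_i$ be the norm of $L^2(\pi_{i,\rm ref})$. The total, overestimation and underestimation errors are
$$\varepsilon_i=\|\hat r_i-r_i^\star\|_i,\qquad \varepsilon_i^+=\|(\hat r_i-r_i^\star)_+\|_i,\qquad \varepsilon_i^-=\|(r_i^\star-\hat r_i)_+\|_i .$$
Fix any comparator policies $\pi_1,\dots,\pi_k$ with finite coverage $C_i=\|d\pi_i/d\pi_{i,\rm ref}\|_i^2\ge1$. Put
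$$V=\min_i\mathbb E_{\pi_i}[r_i^\star],\qquad C_\Sigma=\sum_iC_i,\qquad \Phi=\max_i\sqrt{C_i}\,\varepsilon_i .$$
We call $\Phi$ the *floor*. Our algorithms know none of these quantities.

**Regret notions.** The *regret* and the *shortfall* are
$$\mathcal R=V-\min_i\mathbb E[r_i^\star(\hat y_i)],\qquad \mathcal S=\mathbb E\Big[\big(V-\min_ir_i^\star(\hat y_i)\big)_+\Big].$$
Clearly $\mathcal R\le\mathcal S$. Anonymous (2027) take $\pi_i$ to be true-reward Best-of-$n_i^\star$ under the optimal fixed allocation. For that choice, $\mathcal R$ is their regret, and $\mathcal S$ also bounds their ex-post regret.

## 3 AUDITED REWARD SETTING

### 3.1 Within-Group Screening

Give each draw $y$ for group $i$ the randomized score
$$s=\hat r_i(y)-\sqrt U,\qquad U\sim{\rm Unif}[0,1]\text{ independently}.$$
When aiming at a level $\tau\in[0,1]$, we audit $y$ if $s\ge\tau$. This happens with probability $(\hat r_i(y)-\tau)_+^2$. Define
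$$g_i(b)=\mathbb P[\min\{s,r_i^\star(y)\}\ge b],\qquad p_i(b)=\mathbb P[r_i^\star(y)\ge b].$$
The score converts mean squared error into a probability of overrating a response.

**Lemma 1.** *For every group $i$ and every $b\in[0,1]$,*
$$\mathbb P[s>r_i^\star(y)]=(\varepsilon_i^+)^2,\qquad g_i(b)\ge\frac{(V-\sqrt{C_i}\,\varepsilon_i^--b)_+^2}{C_i},\qquad p_i(b)\ge\frac{(V-b)_+^2}{C_i}.$$

### 3.2 Allocation Across Groups: The Greedy-Audit Algorithm

The maximin objective lets all groups aim at the same level. Algorithm 1 keeps one weight function over candidate levels and always works on the group with the lowest verified reward.

**Algorithm 1** Greedy-Audit

**Require:** integers $k<\Lambda\le B/2$.

1. Set $\theta=1-k/\Lambda$, $\eta=\theta/8$, $M=\lfloor B/\Lambda\rfloor-1$, $c=0$, and $w\equiv1$ on $[0,1]$.
2. For each $i$, draw a default response $\hat y_i$ and set $v_i=0$. Whenever a later audit for group $i$ finds $r_i^\star(y)\ge v_i$, set $\hat y_i\leftarrow y$ and $v_i\leftarrow r_i^\star(y)$.
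3. While $c\le\Lambda-2$, play a round:
   - Choose $i\in\arg\min_jv_j$ and the level $\tau$ with $\int_\tau^1w=3\eta\int_0^1w$.
   - Draw up to $M$ responses for group $i$. Stop at the first with $s\ge\tau$, if there is one, and audit it.
   - **Pass:** if that audit returns at least $\tau$, multiply $w$ by $1-\eta$ on $[0,\tau]$ and add 1 to $c$.
   - **Fail:** otherwise, including when nothing was audited, divide $w$ by 3 on $(\tau,1]$ and add 2 to $c$. Then draw and audit one fresh response for group $i$. Call this a *blind audit*.
4. Return $\hat y_1,\dots,\hat y_k$.

The algorithm ends with $c\in\{\Lambda-1,\Lambda\}$. It uses at most $c$ audits and, since $M\ge1$, at most $k+Mc\le B$ draws. Throughout, $r_i^\star(\hat y_i)\ge v_i$.

For intuition, fix an attainable level. A pass suggests aiming higher, and a failure suggests aiming lower. A pass above our fixed level misleads the search for it, but also permanently lifts one group past it. There are therefore fewer than $k$ such passes before every group has been served well. Misleading failures are controlled by Lemma 1.

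### 3.3 Theoretical Guarantees

For $I\subseteq[k]$, thought of as the groups whose proxies are best ignored, define
$$\Phi_I=\max_{i\notin I}\sqrt{C_i}\,\varepsilon_i^-,\qquad A_I=\sum_{i\notin I}C_i(\varepsilon_i^+)^2+\sum_{i\in I}C_i,$$
with $\Phi_{[k]}=0$. Let
$$\Delta=\min_{I\subseteq[k]}\left\{\Phi_I+\sqrt{\frac{A_I}{\Lambda}+\frac{C_\Sigma}{B}}\right\}.\tag{1}$$

**Theorem 1 (Upper Bound).** *Let $k<\Lambda\le B/2$ and $\theta=1-k/\Lambda$. For every instance, all comparators and every $I\subseteq[k]$, Algorithm 1 satisfies*
$$\mathcal S\le\Phi_I+\frac{17}{\theta}\sqrt{\frac{A_I}{\Lambda}+\frac{3C_\Sigma}{B}}+e^{-\theta^2\Lambda/64}.$$
*In particular, $\mathcal S\le60\Delta+e^{-\Lambda/256}$ when $\Lambda\ge2k$.*

Taking $I=\varnothing$ gives
$$\mathcal R\le\mathcal S\le\Big(1+\frac{17}{\theta}\sqrt{\frac k\Lambda}\Big)\Phi+\frac{30}{\theta}\sqrt{\frac{C_\Sigma}{B}}+e^{-\theta^2\Lambda/64}.\tag{2}$$
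The last term is at most $B^{-1/2}$ once $\Lambda\ge\max\{2k,128\ln B\}$.

**Remark 1 (Comparison with BGP).** BGP uses error bounds $\bar\varepsilon_i$ and no audits. With a tolerance chosen from the coverages, its sampling term is $\tilde O((k\max_iC_i/B)^{1/3})$ or $\tilde O((\sum_i\sqrt{C_i}/(\bar\varepsilon_iB))^{1/2})$ (Anonymous, 2027, Corollary 1). The term $\sqrt{C_\Sigma/B}$ has no larger order than either whenever that corollary's bound is below 1. Thus audits replace both kinds of prior knowledge, and they strengthen the guarantee from $\mathcal R$ to $\mathcal S$.

## 4 LOWER BOUNDS AND AUDIT COMPLEXITY

### 4.1 Optimality for Every Profile

**Theorem 2 (Lower Bound).** *Fix $B,\Lambda\ge1$ and numbers $C_i\ge2$ and $\varepsilon_i^\pm\in[0,1]$, and define $\Delta$ by (1). For every algorithm, even one that knows these numbers, there are an instance and comparators whose errors and coverages are at most these numbers and for which*
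$$\mathcal S\ge\min\{\Delta,1\}/25 .$$

Hence the minimax shortfall is $\Theta(\min\{\Delta,1\})$ for every such profile whenever $\max\{2k,128\ln B\}\le\Lambda\le B/2$.

**Remark 2 (Direction of the error).** Up to constants, shortfall $\delta$ requires $C_\Sigma/\delta^2$ samples. A group with $\sqrt{C_i}\,\varepsilon_i^-\lesssim\delta$ adds $C_i(\varepsilon_i^+)^2/\delta^2$ audits. Any other group adds $C_i/\delta^2$ audits, as many as if it had no proxy. An overrated response attracts an audit and is exposed, whereas an underrated response attracts no attention.

### 4.2 The Price of Unknown Errors

The next lower bounds hold even for the weaker regret $\mathcal R$.

**Definition 1.** Let $\Lambda^\star(k,\rho,\delta)$ be the least $\Lambda$ for which some algorithm, using at most $\Lambda$ audits and no prior information about the instance, satisfies
$$\limsup_{B\to\infty}\mathcal R\le\rho\,\Phi+\delta$$
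for every instance and all comparators.

**Theorem 3 (Audit Complexity).** *Let $\rho>1$, $0<\delta\le1/8$ and $H=\max\{289k/(\rho-1)^2,\ 64\ln(1/\delta)\}$. Then*
$$\max\{(1-4\delta)k,\ \log_2(1/\delta)-2\}\le\Lambda^\star(k,\rho,\delta)\le\big\lceil k+\sqrt{kH}+H\big\rceil .$$
*Thus $\Lambda^\star=\Theta(k+\log(1/\delta))$ for fixed $\rho$. Moreover, $\Lambda^\star/k\to1$ if $\rho\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(k)$.*

The terms $k$ and $\log(1/\delta)$ add because the groups share one search. For average welfare they multiply. Define $\Lambda^\star_{\rm avg}$ by replacing $\mathcal R$ in Definition 1 with $\frac1k\sum_i(\mathbb E_{\pi_i}[r_i^\star]-\mathbb E[r_i^\star(\hat y_i)])$.

**Theorem 4 (Average Welfare).** *For $\rho>1$ and $0<\delta\le1/8$,*
$$\frac k2\log_2\Big\lfloor\frac1{5\delta}\Big\rfloor-k-1\le\Lambda^\star_{\rm avg}(k,\rho,\delta)\le k\,\Lambda^\star(1,\rho,\delta).$$
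*Thus $\Lambda^\star_{\rm avg}=\Theta(k\log(1/\delta))$ for fixed $\rho$ and sufficiently small $\delta$.*

## 5 UNCALIBRATED REWARD SETTING

Pairwise preference data determine a reward only up to a prompt-dependent offset. Proxy scores of different groups may therefore be incomparable. We now allow real-valued $\hat r_i$ and measure error by the offset-free quantity
$$\sigma_i^2={\rm Var}_{\pi_{i,\rm ref}}(\hat r_i-r_i^\star)<\infty .$$
Modify Algorithm 1 as follows. Let $\mu_{i,j}$ be the lower median of $\hat r_i-r_i^\star$ over the first $j$ blind audits of group $i$, with $\mu_{i,0}=0$. After $j$ such audits, screen that group using $\hat r_i-\mu_{i,j}$, clipped to $[0,1]$.

**Theorem 5.** *If $1000k\le\Lambda\le B/2$, then for every instance and all comparators the modified algorithm satisfies*
$$\mathcal S\le16\max_i\sqrt{C_i}\,\sigma_i+42\sqrt{C_\Sigma/B}+2e^{-\Lambda/300}.$$

## 6 CONCLUSION

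Known error bounds in maximin ITA can be replaced by $\Theta(k+\log(1/\delta))$ exact audits, because the $k$ unknown errors can be handled through one common level. The same algorithm attains the minimax shortfall in the range stated after Theorem 2.

Several questions remain. Theorem 2 concerns $\mathcal S$, and we do not claim that $\Delta$ is the minimax value of $\mathcal R$. The logarithmic lower bound in Theorem 3 uses very large $B$, so that term may be improvable at moderate budgets. We have not treated noisy audits or distributions over prompts, and we have not evaluated the algorithm empirically.

## REFERENCES

Anonymous. Maximin inference-time alignment with diverse rewards. Under review at ICLR, 2027.

M. Damani, I. Shenfeld, A. Peng, A. Bobu, and J. Andreas. Learning how hard to think: Input-adaptive allocation of LM computation. *ICLR*, 2025.

S. Dughmi, M. Haghifam, and Y. H. Kalayci. Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609, 2026.

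F. Gao, L. Guibas, D. Kirkpatrick, W. Laaser, and J. Saxe. Finding extrema with unary predicates. *Algorithmica*, 1993.

L. Gao, J. Schulman, and J. Hilton. Scaling laws for reward model overoptimization. *ICML*, 2023.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.

H. Hsu, E. Lei, and C.-F. Chen. Best-of-Tails: Bridging optimism and pessimism in inference-time alignment. arXiv:2603.06797, 2026.

A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

H. Khalaf, C. Mayrink Verdun, A. Oesterling, H. Lakkaraju, and F. Calmon. Inference-time reward hacking in large language models. *NeurIPS*, 2025.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

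R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 1980.

V. Sriraman and A. Block. Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739, 2026.

B. Zuo and Y. Zhu. Strategic scaling of test-time compute: A bandit learning approach. *ICLR*, 2026.

# Appendix

## A OMITTED ANALYSIS OF GREEDY-AUDIT

### A.1 Technical Lemmas

*Proof of Lemma 1.* For $z\le1$ we have $\mathbb P[\sqrt U<z]=z_+^2$. This gives the first identity.

Let $f=\min\{\hat r_i,r_i^\star\}=r_i^\star-(r_i^\star-\hat r_i)_+$. Then
$$g_i(b)=\mathbb E_{\pi_{i,\rm ref}}\big[(\hat r_i-b)_+^2\mathbf 1\{r_i^\star\ge b\}\big]\ge\|(f-b)_+\|_i^2 .$$
Cauchy–Schwarz gives $\mathbb E_{\pi_i}[u]\le\sqrt{C_i}\|u\|_i$ for every $u$. Applying it twice,
$$\sqrt{C_i}\,\|(f-b)_+\|_i\ge\mathbb E_{\pi_i}[f]-b\ge V-\sqrt{C_i}\,\varepsilon_i^--b .$$
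Similarly, $p_i(b)\ge\|(r_i^\star-b)_+\|_i^2\ge(V-b)_+^2/C_i$. □

Put $h=e^{-\theta^2\Lambda/64}$, and fix $0<a<b\le1$ with $b-a=h$. Call a round *critical* if its level satisfies $\tau<b$ and its group starts the round with $v_i<a$. This property is determined by the preceding rounds. Call a critical round *decisive* if its group ends the round with $v_i\ge a$. Each group has at most one decisive round. Let $F$ be the number of critical rounds that fail.

**Lemma 2.** *On every run that ends with $\min_iv_i<a$, we have $F\ge\theta^2\Lambda/71$.*

*Proof.* A pass multiplies $\int_0^1w$ by $1-\eta(1-3\eta)$, and a failure multiplies it by $1-2\eta$. Since the final counter is at least $\Lambda-1$, the final weight satisfies
$$\int_0^1w\le\exp\big(-\eta(1-3\eta)(\Lambda-1)\big).\tag{3}$$

The values $v_i$ never decrease, so on this run every round selects a group with $v_i<a$. A pass affects $(a,b)$ only if $\tau>a$, in which case it lifts its group above $a$. Some group is never lifted, so there are at most $k-1$ such passes. A failure affects $(a,b)$ only if $\tau<b$, in which case it is critical. Therefore
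$$\int_a^bw\ge h(1-\eta)^{k-1}3^{-F}.\tag{4}$$

We have $-\ln(1-\eta)\le\eta/(1-\eta)$ and $k-1\le(1-\theta)(\Lambda-1)$. Since $\eta\le\theta$, we also have $(1-\theta)/(1-\eta)\le1-\theta+\eta$. Comparing (3) and (4) gives
$$F\ln3\ge\eta(\theta-4\eta)(\Lambda-1)-\ln\frac1h=\frac{\theta^2(\Lambda-1)}{16}-\frac{\theta^2\Lambda}{64}\ge\frac{\theta^2\Lambda}{64},$$
where the last step uses $\Lambda\ge2$. Finally, $64\ln3<71$. □

**Lemma 3.** *Condition on a history after which the next round is critical and selects group $i$. In that round,*
$$g_i(b)\,\mathbb P[\text{fail}]\le\big((\varepsilon_i^+)^2+1/M\big)\,\mathbb P[\text{decisive}],\qquad p_i(b)\,\mathbb P[\text{fail}]\le\mathbb P[\text{decisive}].$$

*Proof.* Let $N\le M$ be the number of screened draws. The event $\{N\ge n\}$ is independent of the $n$th draw and its score.

A draw with $\min\{s,r_i^\star\}\ge b$ has $s>\tau$. It therefore ends the screening, is audited, and makes the round decisive. At most one screened draw has this property, so
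$$\mathbb P[\text{decisive}]\ge\sum_{n\le M}\mathbb P[N\ge n]\,g_i(b)=g_i(b)\,\mathbb E N .$$

If the round fails, then either some screened draw has $s>r_i^\star$, or $N=M$. Lemma 1, a union bound and Markov's inequality give
$$\mathbb P[\text{fail}]\le(\varepsilon_i^+)^2\,\mathbb EN+\mathbb EN/M .$$
These two displays prove the first claim. For the second, the blind audit following a failure returns at least $b$ with conditional probability $p_i(b)$. □

### A.2 Proof of Theorem 1

Fix $I$ and $x>0$. Set $b=V-\Phi_I-x$, $a=b-h$ and $Q=A_I/\Lambda+3C_\Sigma/B$. We claim that the final values satisfy
$$\mathbb P\big[V-\min_iv_i>\Phi_I+h+x\big]\le\frac{71Q}{\theta^2x^2}.\tag{5}$$
The event is $\{\min_iv_i<a\}$, which is empty if $a\le0$. So assume $a>0$.

Lemma 1 gives $g_i(b)\ge x^2/C_i$ for $i\notin I$, and $p_i(b)\ge x^2/C_i$ for all $i$. Apply the first inequality of Lemma 3 for $i\notin I$ and the second for $i\in I$. Sum over the at most $\Lambda$ rounds and take expectations. Each group has at most one decisive round, so
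$$\mathbb EF\le\frac1{x^2}\Big(\sum_{i\notin I}C_i\big((\varepsilon_i^+)^2+1/M\big)+\sum_{i\in I}C_i\Big)\le\frac{\Lambda Q}{x^2}.$$
Here we used $M\ge B/(3\Lambda)$, which follows from $\lfloor z\rfloor-1\ge z/3$ for $z\ge2$. Lemma 2 and Markov's inequality now give (5).

Recall that $r_i^\star(\hat y_i)\ge v_i$. Since $\int_0^\infty\min\{1,K^2/x^2\}\,dx=2K$, integrating (5) yields
$$\mathcal S\le\Phi_I+h+2\sqrt{71Q}/\theta .$$
Both statements follow, because $2\sqrt{71}<17$, $17\sqrt3<30$, and $\theta\ge1/2$ when $\Lambda\ge2k$. □

## B OMITTED PROOFS IN SECTION 4

### B.1 Proof of Theorem 2

We first record an elementary bound. Let $X_1,\dots,X_k$ be independent geometric variables on $\{0,1,\dots\}$ with means $o_i$. Suppose that $\sum_io_i\ge18n$ for an integer $n\ge1$. With $z=n/(n+1)$,
$$\mathbb P\Big[\sum_iX_i\le n\Big]\le z^{-n}\prod_i\mathbb Ez^{X_i}\le e\prod_i\frac1{1+o_i/(n+1)}\le\frac e{10}<0.28.\tag{6}$$

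Put $\delta=\min\{\Delta,1\}/3$ and $I=\{i:\sqrt{C_i}\,\varepsilon_i^->\delta\}$. By (1), $3\delta\le\delta+\sqrt{A_I/\Lambda+C_\Sigma/B}$. Hence
$$A_I\ge2\delta^2\Lambda\qquad\text{or}\qquad C_\Sigma\ge2\delta^2B .$$

**The instance.** Let $m=\delta/6$ and $q_i=2m^2/C_i\le m^2$, and take $N$ large. Each group has $N$ equally likely *candidate* responses of total mass $t_i$:

- For $i\in I$, set $t_i=1$ and give every candidate proxy score 0.
- For $i\notin I$, set $t_i=q_i+(\varepsilon_i^+)^2/2$ and give every candidate proxy score 1. One further response carries the remaining mass and has both rewards 0.

Independently for each group, choose a uniformly random set of $\lceil Nq_i/t_i\rceil$ candidates and call them *good*. Good candidates have true reward 1, and the others have true reward 0. The good mass $q_i'$ lies in $[q_i,q_i+1/N]$.

For $i\in I$, there is no overestimation, and the squared underestimation error is $q_i'<\delta^2/C_i<(\varepsilon_i^-)^2$ for large $N$. For $i\notin I$, there is no underestimation, and the squared overestimation error is at most $(\varepsilon_i^+)^2/2$.

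Let $\pi_i$ put mass $m$ on the good responses and $1-m$ on the rest, proportionally to $\pi_{i,\rm ref}$ within each part. Then $V=m$. For large $N$ we have $q_i'\le m$, so the coverage is
$$\frac{m^2}{q_i'}+\frac{(1-m)^2}{1-q_i'}\le\frac{C_i}2+1\le C_i .$$
Let $E$ be the event that all returned responses are good.

**Case 1: $A_I\ge2\delta^2\Lambda$.** The base distributions and proxies do not depend on the good sets. We may therefore reveal each candidate's label only when it is first audited or, failing that, returned. For group $i$, read these labels successively from an independent uniformly shuffled list. Let $X_i$ count the bad labels before the first good one.

Returning a good response requires at least $X_i$ audits of group $i$. Thus $E$ implies $\sum_iX_i\le\Lambda$. As $N\to\infty$, $X_i$ converges in law to a geometric variable with mean $(t_i-q_i)/q_i$. These means sum to at least $A_I/(4m^2)\ge18\Lambda$. By (6), $\mathbb P[E]\le0.28$ for large $N$.

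**Case 2: $C_\Sigma\ge2\delta^2B$.** Let $X_i$ count the draws before the first good response in group $i$'s sample stream. Then $E$ implies $\sum_iX_i\le B$. For large $N$, the geometric variable $X_i$ has mean $(1-q_i')/q_i'\ge C_i/(4m^2)$. These means sum to at least $18B$, so again $\mathbb P[E]\le0.28$.

In either case, some fixed choice of good sets has $\mathcal S\ge0.72\,m=\min\{\Delta,1\}/25$. □

### B.2 Proof of Theorem 3

**Upper bound.** If $d=\Lambda-k\ge\sqrt{kH}+H$, then $d^2\ge dH+kH$. Hence $\theta^2\Lambda=d^2/\Lambda\ge H$. Substituting in (2) gives $\limsup_{B\to\infty}\mathcal S\le\rho\Phi+\delta$.

For the lower bounds, fix an algorithm satisfying Definition 1 and any $\delta'>\delta$. Each construction below is a finite family of instances indexed by a parameter $p\in(0,1)$. The comparators are point masses on the best true responses, and every instance has $\Phi^2\le p/(1-p)$. Taking $p$ small and then $B$ large, we may assume $\mathcal R\le\delta'$ throughout the family.

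**Almost every group must be audited.** We adapt the two-response example of Anonymous (2027, Theorem 2). Each group has a common response, of mass $1-p$, with both rewards $1/2$. It also has a rare response, of mass $p$, with proxy score 1. In instance 0, all rare responses have true reward 1. Instance $j\in[k]$ differs only in that group $j$'s rare response has true reward 0.

Instance 0 has $V=1$ and $\Phi=0$. Instance $j$ has $V=1/2$ and $\Phi^2=p/(1-p)$. The regret bounds imply
$$\mathbb P_0[\hat y_j\text{ is rare}]\ge1-2\delta',\qquad\mathbb P_j[\hat y_j\text{ is rare}]\le2\delta'.$$
With shared draws and internal randomness, the runs on instances 0 and $j$ agree unless group $j$ is audited. Hence $\mathbb P_0[j\text{ is audited}]\ge1-4\delta'$. Summing over $j$ gives $\Lambda\ge(1-4\delta')k$.

**The level must be found.** A *ladder* has responses $1,\dots,L$. Response $j$ has proxy score $j/L$ and mass $p^j/Z$, where $Z=\sum_{j\le L}p^j$. For a hidden cutoff $m\in[L]$, its true reward is $j/L$ if $j\le m$ and 0 otherwise.

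Response $m$ is best, and every other response loses at least $1/L$. The point mass on $m$ has coverage $Z/p^m$, and the squared error is at most $p^{m+1}/((1-p)Z)$. So $\Phi^2\le p/(1-p)$.

Give all groups ladders with the same cutoff, and take $L=2^{\Lambda+1}$. Fix the sample streams and internal randomness, whose laws do not depend on the cutoff. Each audit then has at most two possible answers, so at most $2^\Lambda$ output vectors occur as the cutoff varies. For a uniformly random cutoff, $\mathbb P[\hat y_1=m]\le1/2$. Some cutoff therefore has $\mathcal R\ge1/(2L)$, which gives $\Lambda\ge\log_2(1/\delta')-2$.

Letting $\delta'\downarrow\delta$ proves both lower bounds. □

### B.3 Proof of Theorem 4

For the upper bound, run a single-group algorithm separately on each group with $\lfloor B/k\rfloor$ samples.

For the lower bound, take $L=\lfloor1/(5\delta)\rfloor$ and give the groups ladders with independent uniform cutoffs. After fixing the sample streams and internal randomness, there are again at most $2^\Lambda$ output vectors. A fixed vector agrees with the cutoffs in at least $k/2$ coordinates with probability at most $2^kL^{-k/2}$.

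Suppose $\Lambda\le\frac k2\log_2L-k-1$. By a union bound, with probability at least $1/2$, at least half of the groups lose $1/L$ or more. For every $B$, some instance in this finite family thus has average regret at least $1/(4L)\ge5\delta/4$. For small $p$ and large $B$, this contradicts the required guarantee. □

## C OMITTED PROOF OF THEOREM 5

**The offsets are rarely inaccurate.** Generate in advance an independent infinite stream of blind draws for each group. Let $\mu_i=\mathbb E_{\pi_{i,\rm ref}}[\hat r_i-r_i^\star]$. Call the index $j$ *inaccurate* for group $i$ if $j=0$ or $|\mu_{i,j}-\mu_i|>8\sigma_i$.

If $j\ge1$ is inaccurate, at least half of the first $j$ residuals are farther than $8\sigma_i$ from $\mu_i$. By Chebyshev's inequality and a union bound, this has probability at most $2^j64^{-j/2}=4^{-j}$. The largest inaccurate index $L_i$ is thus almost surely finite, and
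$$\mathbb E2^{L_i}\le1+\sum_{j\ge1}2^j4^{-j}=2 .$$
The $L_i$ are independent, so $\mathbb P[\sum_iL_i\ge k+\Lambda/200]\le2^{-\Lambda/200}$.

Every failure advances its group's index. With probability at least $1-2^{-\Lambda/200}$, the number of failures at inaccurate indices is therefore at most
$$\sum_i(L_i+1)\le2k+\Lambda/200\le0.007\Lambda .$$

**Rounds with accurate offsets.** Put $\Psi=\max_i\sqrt{C_i}\,\sigma_i$. For $x>0$, let $b=V-9\Psi-x$ and $a=b-h$. As before, we may assume $a>0$.

Given the instance, whether the current index is accurate is determined by the past. If it is accurate, the current clipped proxy has error at most $9\sigma_i$, because clipping cannot increase the distance to $r_i^\star$. Lemmas 1 and 3 apply to this proxy, conditionally on the past. Summing as in Appendix A.2, the number $F'$ of critical failures at accurate indices satisfies
$$\mathbb EF'\le\frac{81k\Psi^2+3\Lambda C_\Sigma/B}{x^2}.$$

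**Conclusion.** Lemma 2 does not depend on which proxies are used. Since $\theta\ge0.999$, it shows that $\min_iv_i<a$ implies $F\ge0.014\Lambda$. Outside the exceptional event above, this forces $F'\ge0.007\Lambda$. Markov's inequality and $k\le\Lambda/1000$ give
$$\mathbb P\big[V-\min_iv_i>9\Psi+h+x\big]\le2^{-\Lambda/200}+\frac{12\Psi^2+429\,C_\Sigma/B}{x^2}.$$
The left side vanishes for $x\ge1$. Integrating over $x\in(0,1)$, with the second term capped at 1,
$$\mathcal S\le9\Psi+h+2^{-\Lambda/200}+2\sqrt{12\Psi^2+429\,C_\Sigma/B}\le16\Psi+42\sqrt{C_\Sigma/B}+2e^{-\Lambda/300}.\qquad\square$$
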